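\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}
\title{How Much Cache Memory Does Demand Privacy Need in Secure Multi-access Coded Caching?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the combinatorial multi-access network, each of $K=\binom Cr$ users reads its own set of $r$ out of $C$ caches and requests a linear combination of $N$ files. Chinnapadamala and Rajan (arXiv:2301.07317) showed that secure delivery needs a memory of $K/C$ files per cache when $N\ge K$. To hide the demands as well, their scheme without cached data uses $rK/C$. We ask how much of this factor $r$ is necessary when the rate and the file size are unrestricted. For $C>r\ge2$, the answer separates two standard definitions of privacy. If the users do not know the library, privacy needs no extra memory: the minimum is exactly $K/C$ for all $N\ge K$. If privacy must hold against users who know the library, the minimum is strictly larger. We determine it within a factor $3/2$ for $N\ge K$, and show that it tends to $(K-1)/(C-r)$ as $N\to\infty$. Against coalitions of $T$ caches, $r\le T<C$, the limit is $(K-\binom Tr)/(C-T)$. The upper bounds come from one scheme that works on every topology with $r$ caches per user. Without collusion, it is exactly optimal for every $N$ on a class of networks with $r=2$ that includes all cycles. In particular, for $C=3$ and $r=2$ the minimum is $2(1-(3/4)^N)$.
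\end{abstract}

\section{INTRODUCTION}
Coded caching \cite{MaN} fills caches before the demands are known, so that one transmission can later serve several users. In a multi-access network every user reads several caches. The cyclic topology was introduced in \cite{HKD}. The combinatorial topology, with one user for every set of $r$ caches, was introduced in \cite{MKR}, and its optimal rate under uncoded placement was established in \cite{BrE}.

Secure delivery \cite{SeT} requires the transmission to be independent of the library. Below a certain cache size, which we call the \emph{threshold}, this is impossible at any rate. Demand privacy requires that a user learn nothing about the other demands, and it has two common forms. In the first, the user has only its caches and the transmission \cite{WaC}. In the second, it may also know the files \cite{YaT}. We call them \emph{weak} and \emph{strong} privacy. With dedicated caches, key superposition \cite{YaT} shows that neither form changes the threshold. We show that the two forms have different thresholds once caches are shared.

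File secrecy, where a user must learn nothing about the files it did not request, is a different requirement. On the combinatorial topology with $N\ge K$, it needs a memory of at least $(K-1)/(C-r)$ \cite[Prop.~1]{ChR2}. For cyclic networks it is studied in \cite{FLLK}. We do not impose file secrecy. Nevertheless, the same number turns out to be the limit of the strong threshold, although the threshold is smaller for every finite $N$.

The next two subsections recall the work that we build on.

\subsection{Secure and Private Linear Function Retrieval \cite{ChR}}
Chinnapadamala and Rajan study linear function retrieval (LFR) on the combinatorial topology. Their Proposition~1 gives $M\ge K/C$ when the demands can be distinct, and their Improved S-LFR scheme attains this value with security alone. Their secure and private (SP-LFR) scheme splits each user's key into $r$ Shamir shares, each as long as the key. With no data cached, it has memory $rK/C$ and rate $K$. They define privacy in the weak form, but their proof establishes the strong form. Their optimality result bounds the rate at memory $rK/C$. It does not address whether that much memory is needed.

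\subsection{Multi-user Secret Sharing and Private Retrieval}
In distributed multi-user secret sharing \cite{SoM}, users read independent secrets from overlapping sets of storage nodes. Wu, Liu and Kang \cite{WLK} found the capacity region under perfect secrecy, using generic decoders and Hall's theorem. Our Lemma~\ref{lem:hall} is their argument applied to general coalitions.

Sun and Jafar found the capacity of private retrieval by a single user \cite{SJ1,SJ2}, and extended the non-colluding case to linear functions \cite{SJ3}. We borrow their use of sums of files with geometric multiplicities, which we write in terms of the Koszul complex, and their induction on files in the converse. The new difficulty is that one cache serves many users with unrelated demands. Its content must fit the side information of all these users at once, while hiding their demands from one another.

\subsection{Our Contribution}
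In the statements about the combinatorial topology, $C>r\ge2$.
\begin{itemize}
\item On the combinatorial topology with $N\ge K$, the weak threshold is exactly $K/C$. It is attained at rate $K$, which is optimal at that memory when $N>K$ (Theorem~\ref{thm:weak}).
\item For every topology with $r$ caches per user and every coalition family, the strong threshold is at most $\mu(1-(1-\frac1{r\mu})^N)$, where $\mu$ is an explicit density. It tends to $\mu$ as $N\to\infty$ (Theorem~\ref{thm:general}). The memory $rK/C$ of \cite{ChR} is this limit for coalitions of $C-1$ caches.
\item Without collusion, the upper bound is exact for every $N$ when $r=2$ and the density is attained by a cycle (Theorem~\ref{thm:cycle}). This covers the three-cache network of \cite{ChR} and all cyclic networks with $r=2$.
\item On the combinatorial topology without collusion, the strong threshold exceeds the weak one for every $N\ge K$. The upper bound is within a factor $C/r$ of it for all $N$, and within $3/2$ for $N\ge K-1$ (Theorem~\ref{thm:gap}).
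\end{itemize}
All lower bounds allow arbitrary coded placement and use only single-file demands.

\subsection{Paper Organisation}
Section II gives the model. Section III has an example and a first lower bound. Sections IV and V construct the weakly and strongly private schemes. Section VI states and proves the theorems, except for one proof given in the Appendix. Section VII concludes.

\textit{Notations:} $[n]=\{1,\dots,n\}$, and $\Omega_r$ is the family of $r$-subsets of $[C]$. We write $Z_S=(Z_c)_{c\in S}$, $W=(W_1,\dots,W_N)$ and $W_{>n}=(W_{n+1},\dots,W_N)$. The tuple $W_{-n}$ is $W$ without $W_n$. All fields have characteristic two, and $0^0=1$.

\section{Problem Setting}
A server holds $N$ independent files $W_1,\dots,W_N$, each uniform on $\F_2^F$. A \emph{topology} is a nonempty family $\cK\subseteq\Omega_r$ of $K$ users, where user $g$ reads the caches $c\in g$. The combinatorial topology is $\cK=\Omega_r$.

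\textit{Placement Phase:} The server draws private randomness $P$, independent of $W$. Cache $c$ stores a function $Z_c$ of $(P,W)$ with at most $MF$ bits.

\textit{Delivery Phase:} User $g$ chooses $\bd_g\in\F_2^N$ and wants $B_g=\sum_n d_{g,n}W_n$. Given $\bd=(\bd_g)_{g\in\cK}$, the server broadcasts a function $X$ of $(P,W,\bd)$ with $RF$ bits.

A \emph{coalition family} is a family $\cS$ of subsets of $[C]$ that contains $\emptyset$ and every user. The case $\cS=\cK\cup\{\emptyset\}$ is that of \emph{no collusion}. Every scheme must satisfy the first two conditions below for each fixed $\bd$.
\begin{itemize}
\item \textit{Correctness:} user $g$ computes $B_g$ from $(X,Z_g,\bd_g)$.
\item \textit{Security:} $X$ is independent of $W$.
\item \textit{Weak privacy:} for each $g\in\cK$, the law of $(X,Z_g)$ depends on $\bd$ only through $\bd_g$.
\item \textit{Strong privacy against $\cS$:} for each $S\in\cS$, the law of $(X,Z_S,W)$ depends on $\bd$ only through $(\bd_g)_{g\subseteq S}$.
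\end{itemize}
For independent demands of full support, weak privacy is condition (9) of \cite{ChR}. Strong privacy without collusion is the same condition with $W$ added to the user's view.

The thresholds $M_{\rm w}(N)$ and $M_{\cS}(N)$ are the infima of $M$ over weakly and strongly private schemes, respectively, with any $F$ and any $R$. On the combinatorial topology, for $r\le T<C$, we write $M_T(N)$ when $\cS$ consists of all sets of at most $T$ caches. Thus $M_r(N)$ is the strong threshold without collusion. Indeed, a set of fewer than $r$ caches lies in two users, so its view cannot depend on any demand.

Let $\nu(S)$ be the number of users contained in $S$. The \emph{density} of $(\cK,\cS)$ is
\begin{equation}\label{eq:mu}
\mu=\max_{S\in\cS}\ \max_{S\subsetneq S'\subseteq[C]}\frac{\nu(S')-\nu(S)}{|S'|-|S|}.
\end{equation}
Taking $S=\emptyset$ and $S'\in\cK$ shows that $\mu\ge1/r$.

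\section{Motivating Example and Condition on Cache Memory for Strong Privacy}
\begin{exmp}
Let $C=3$, $r=2$ and $N=3$, and suppose each user requests one file. The SP-LFR scheme of \cite{ChR} has memory $2$ without cached data, and its smallest memory is $5/3$. Split $W_n$ into two symbols $w_{1,n},w_{2,n}$ of a large field, and put $w_{3,n}=w_{1,n}+w_{2,n}$. Fix distinct field elements $\alpha_1,\alpha_2,\alpha_3$.

Each cache holds an independent key of two symbols. Under the key of cache $c$, the server sends a polynomial $\lambda_c$ of degree at most one. It satisfies $\lambda_c(\alpha_n)=w_{c,n}$ for each file $W_n$ requested by one of the two users of that cache. If both request the same file, the slope is chosen uniformly. A user evaluates its two polynomials at the point of its file and decodes. This gives $(M,R)=(1,3)$.

Whatever the demands are, the two polynomials seen by a user are independent and uniform. So the scheme is weakly private. A user who knows the files, however, can test which points lie on each line. Theorem~\ref{thm:cycle} shows that no scheme with $M=1$ is strongly private: the strong threshold here is $37/32$.
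\end{exmp}

For a given $\bd$ and $0\le n\le N$, define
\[
h_n(S)=\frac1F H(Z_S\mid X,W_{>n}).
\]
This is a monotone submodular function of $S$, and $0\le h_n(S)\le|S|M$. Suppose that each of $W_{n-j+1},\dots,W_n$ is requested by a user contained in $S$. By correctness, these files are functions of $(X,Z_S)$. By security, they are independent of $(X,W_{>n})$. Hence
\begin{equation}\label{eq:peel}
h_n(S)=j+h_{n-j}(S).
\end{equation}

\begin{prop}\label{prop:limit}
For every topology and coalition family, $M_{\cS}(N)\ge\mu k/(k+C)$, where $k=\lfloor N/K\rfloor$.
\end{prop}
\begin{IEEEproof}
Let $S,S'$ attain (\ref{eq:mu}), and put $\Delta=\nu(S')-\nu(S)\le K$. Fix the demands of the users contained in $S$. By strong privacy, $h_n(S)$ does not depend on the remaining demands. For $\Delta\le n\le N$, let the other $\Delta$ users in $S'$ request $W_{n-\Delta+1},\dots,W_n$. Then (\ref{eq:peel}) gives
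\[
h_n(S)+|S'\setminus S|M\ge h_n(S')\ge\Delta+h_{n-\Delta}(S).
\]
Summing over $n=\Delta,2\Delta,\dots,k\Delta$ yields $|S|M\ge k|S'\setminus S|(\mu-M)$. So either $M\ge\mu$ or $CM\ge k(\mu-M)$, and both imply the claim.
\end{IEEEproof}

\section{WEAKLY PRIVATE SCHEME}\label{sec:weak}
Let $\cK=\Omega_r$, so that each cache has $\delta=\binom{C-1}{r-1}$ users. Take $F=rf$ with $f\ge\max\{N,\log_2C\}$. Put $\F=\F_{2^f}$ and identify $\F_2^N$ with an $\F_2$-subspace of $\F$. View $W_n$ as a polynomial over $\F$ of degree less than $r$, and let $w_{1,n},\dots,w_{C,n}$ be its values at $C$ fixed distinct points.

\textit{Placement Phase:} The $Z_c$ are independent uniform keys in $\F^\delta$.

\textit{Delivery Phase:} Let $V_c\subseteq\F_2^N$ be the span of the demands of the users of cache $c$. Independently for each $c$, the server chooses a polynomial $\lambda_c(x)=\sum_{i=0}^{\delta-1}\lambda_{c,i}x^{2^i}$ uniformly subject to
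\begin{equation}\label{eq:interp}
\lambda_c(v)=\sum_n v_nw_{c,n}\qquad\text{for all }v\in V_c.
\end{equation}
Both sides are $\F_2$-linear in $v$, so it is enough to impose this on a basis of $V_c$. The resulting system has a Moore matrix with $\dim V_c\le\delta$ rows. It has full row rank \cite[Lemma~3.51]{LiN}, so a solution exists. Identifying $\lambda_c$ with its coefficient vector, the server sends $X=(\lambda_c+Z_c)_{c\in[C]}$.

\textit{Cache Memory and Rate:} $M=\delta/r=K/C$ and $R=CM=K$.

\textit{Correctness:} User $g$ recovers $\lambda_c$ for $c\in g$. The symbols $\lambda_c(\bd_g)$ are $r$ values of the polynomial $B_g$, and they determine it.

\textit{Security:} $X$ is uniform and independent of $(W,\lambda_1,\dots,\lambda_C)$.

\textit{Privacy:} Fix $\bd$ and $g$. The symbols $w_{c,n}$ with $c\in g$ and $n\in[N]$ are independent and uniform. Hence so are the right-hand sides of (\ref{eq:interp}) on bases of the spaces $V_c$, $c\in g$. A uniform solution of a system with full row rank and uniform right-hand side is uniform. Thus $(\lambda_c)_{c\in g}$ is uniform, and therefore $(X,Z_g)$ is uniform for every $\bd$.

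\section{STRONGLY PRIVATE SCHEMES}\label{sec:strong}
Let $\cK$ and $\cS$ be arbitrary. Write $\mu=b/a$ with positive integers $a,b$, and take a finite field $\F$ with $|\F|>|\cS|$.

\subsection{A Scheme with Memory $\mu$}
\begin{lem}[following \cite{WLK}]\label{lem:hall}
Let $G$ and $J_1,\dots,J_C$ be vector spaces over $\F$ with $\dim J_c=\mu\dim G$. There are linear maps $D_g:G\to\bigoplus_{c\in g}J_c$, $g\in\cK$, such that for every $S\in\cS$,
\begin{equation}\label{eq:rank}
\sum_{g\not\subseteq S}D_gu_g\in\bigoplus_{c\in S}J_c\quad\Longrightarrow\quad u_g=0\text{ for all }g\not\subseteq S.
\end{equation}
\end{lem}
\begin{IEEEproof}
Treat the entries of the $D_g$ as distinct indeterminates. Condition (\ref{eq:rank}) says that a matrix has full column rank. Its column blocks are the users $g\not\subseteq S$, and its row blocks are the caches outside $S$. Take any $m\ge1$ of these users, and let $S'$ be their union with $S$. Then $m\le\nu(S')-\nu(S)\le\mu|S'\setminus S|$. So Hall's theorem matches every column to a distinct row in which it has an indeterminate. The corresponding minor is a nonzero polynomial of degree at most one in each variable. The product of these minors over $S\in\cS$ has degree less than $|\F|$ in each variable, so it is nonzero at some point.
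\end{IEEEproof}

Take $\dim G=a$ and view files as linear functionals on $G$. Let the $Z_c$ be independent uniform functionals on $J_c$, and send $X_g=B_g+Z_g\circ D_g$ for each $g$. Every user can remove its key. By (\ref{eq:rank}), the keys $Z_g\circ D_g$ with $g\not\subseteq S$ are independent and uniform given $(Z_S,W)$. This proves strong privacy, and for $S=\emptyset$ it proves security. So $(M,R)=(\mu,K)$ is achievable.

To go below $\mu$, we give each user a space of linear relations that lets it decode. We then impose the relations of all users together. Lemma~\ref{lem:glue} shows that doing so creates no additional relation within any coalition.

\subsection{The Relations}
Let $\Lambda^k$ have a basis $x_I$ indexed by the $k$-subsets $I\subseteq[N]$, with $\Lambda^{-1}=\Lambda^{N+1}=0$. Define
\[
\epsilon_nx_I=\begin{cases}x_{I\cup\{n\}},&n\notin I,\\0,&n\in I,\end{cases}
\qquad
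\iota_gx_I=\sum_{n\in I}d_{g,n}\,x_{I\setminus\{n\}}.
\]
A check on basis vectors gives the Koszul identity in characteristic two,
\begin{equation}\label{eq:koszul}
\epsilon_n\iota_g+\iota_g\epsilon_n=d_{g,n}\,\mathrm{id}.
\end{equation}

Put $\gamma_k=a^{N-k}(rb-a)^k$. Take spaces $G_k$ of dimension $\gamma_k$ for $0\le k\le N$, and $J_{c,k}$ of dimension $\mu\gamma_k$ for $0\le k<N$. For each $k<N$, Lemma~\ref{lem:hall} gives maps
\[
D_{g,k}:G_k\to\bigoplus_{c\in g}J_{c,k}.
\]
They are injective, by (\ref{eq:rank}) with $S=\emptyset$. Since $\gamma_k+\gamma_{k+1}=r\mu\gamma_k$, we can choose injections $E_{g,k+1}$ such that
\begin{equation}\label{eq:split}
\bigoplus_{c\in g}J_{c,k}=D_{g,k}(G_k)\oplus E_{g,k+1}(G_{k+1}).
\end{equation}
Let $E_{g,0}$ be the identity of $G_0$, and identify $\Lambda^0\otimes G_0$ with $G_0$. All these choices are public and do not depend on $\bd$. Define
\begin{align*}
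L&=\bigoplus_{k=0}^{N}\Lambda^k\otimes G_k,&
U&=\bigoplus_{k=0}^{N-1}\Lambda^{k+1}\otimes G_k,\\
A_c&=\bigoplus_{k=0}^{N-1}\Lambda^k\otimes J_{c,k},&
Q_S&=G_0\oplus\bigoplus_{c\in S}\bigoplus_{k=0}^{N-1}\Lambda^{k+1}\otimes J_{c,k}.
\end{align*}
The space $L$ will index the symbols in a block of a file, and $A_c$ the symbols sent through cache $c$. By the binomial theorem,
\begin{equation}\label{eq:dims}
\dim L=(rb)^N,\qquad\dim A_c=\mu\big((rb)^N-(rb-a)^N\big).
\end{equation}
Acting on the first factor, $\epsilon_n$ maps $A_c$ into $Q_{\{c\}}$. We say that the summands $\Lambda^{k+1}\otimes J_{c,k}$ of $Q_{[C]}$ have \emph{level} $k$, and that $G_0$ has level $-1$.

For $u\in G_k$, define $\sigma_g:L\to Q_g$ and $\tau_g:U\to Q_g$ by
\begin{align*}
\sigma_g(\omega\otimes u)&=\omega\otimes E_{g,k}u,&&\omega\in\Lambda^k,\\
\tau_g(\omega\otimes u)&=\omega\otimes D_{g,k}u+\iota_g\omega\otimes E_{g,k}u,&&\omega\in\Lambda^{k+1}.
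\end{align*}
Put $\cR_S=\sum_{g\subseteq S}\tau_g(U)$ and $\cR=\cR_{[C]}$. The space $\cR_S$ depends only on the demands of the users contained in $S$.

\begin{lem}\label{lem:glue}
For every $\bd$, the following hold.
\begin{enumerate}
\item $\dim\cR=K\dim U$.
\item $\cR\cap Q_S=\cR_S$ for every $S\in\cS$.
\item For every user $g$, the map $L\to Q_{[C]}/\cR$ induced by $\sigma_g$ is injective.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $S\in\cS$ and suppose that $\sum_{g\not\subseteq S}\tau_g(v_g)\in Q_S$. We claim that all $v_g$ vanish. Otherwise, let $k$ be the largest index for which some $v_g$ has a nonzero component $v_{g,k}\in\Lambda^{k+1}\otimes G_k$. In the formula for $\tau_g$, the first term has level $k$ and the second has level $k-1$. By maximality of $k$, the level-$k$ part of the sum is therefore
\[
\sum_{g\not\subseteq S}(\mathrm{id}\otimes D_{g,k})v_{g,k}.
\]
It is supported on the caches in $S$. Applying (\ref{eq:rank}) to the coefficient of each $x_I$ gives $v_{g,k}=0$ for all $g\not\subseteq S$, a contradiction.

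The claim with $S=\emptyset$ proves 1). Since $\cR_S\subseteq Q_S$, the claim also proves 2). For 3), suppose $\sigma_g(\xi)\in\cR$. As $g\in\cS$ and $g$ contains no other user, 2) gives $\sigma_g(\xi)=\tau_g(v)$ for some $v\in U$. Comparing the $D$-components in (\ref{eq:split}) at each level gives $v=0$. The maps $E_{g,k}$ are injective, so $\xi=0$.
\end{IEEEproof}

Let $\Pi_{\bd}$ be the space of linear maps $\pi:Q_{[C]}\to L$ that vanish on $\cR$. A linear map on a subspace can always be extended, so the three parts of Lemma~\ref{lem:glue} give the following facts.
\begin{itemize}
\item[(a)] The number $m=|\Pi_{\bd}|$ does not depend on $\bd$.
\item[(b)] For $S\in\cS$, every linear map $Q_S\to L$ that vanishes on $\cR_S$ is the restriction of equally many members of $\Pi_{\bd}$.
\item[(c)] The linear map $\pi\mapsto\pi\sigma_g$ is onto the space of endomorphisms of $L$. Hence $\pi\sigma_g$ is invertible for exactly $\eta m$ members of $\Pi_{\bd}$, where $\eta=\prod_{i=1}^{\dim L}(1-|\F|^{-i})$.
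\end{itemize}

\subsection{The Improved Scheme}
Take a large integer $p$ such that $s=p\dim L\log_2|\F|$ satisfies $2^s\ge m$, and let $F=\eta ms$. Encode every file with the same $(m,\eta m)$ Reed--Solomon code over $\F_{2^s}$. Through a fixed $\F_2$-linear bijection, view the $i$-th coded block of $W_n$ as an $\F$-linear map $W_{n,i}:L\to\F^p$. Then $B_{g,i}=\sum_nd_{g,n}W_{n,i}$ is the $i$-th coded block of $B_g$.

\textit{Placement Phase:} The $Z_c$ are independent uniform keys, each as long as the string $Y_c$ below.

\textit{Delivery Phase:} The server lists all of $\Pi_{\bd}$ in a uniformly random order $\pi_1,\dots,\pi_m$. For each $i\in[m]$, the string $Y_c$ contains the matrix of the restriction of $\pi_i$ to $Q_{\{c\}}$, and the matrix of
\begin{equation}\label{eq:answer}
A_c\to\F^p,\qquad v\mapsto\sum_{n=1}^NW_{n,i}(\pi_i\epsilon_nv).
\end{equation}
The server sends $X=(Y_c+Z_c)_{c\in[C]}$.

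\textit{Correctness:} For $\omega\otimes u\in\Lambda^k\otimes G_k$, user $g$ forms
\[
v=\omega\otimes D_{g,k}u+\iota_g\omega\otimes E_{g,k}u\ \in\ \bigoplus_{c\in g}A_c.
\]
The first term is omitted if $k=N$, and the second is zero if $k=0$. By (\ref{eq:koszul}), in all cases,
\[
\epsilon_nv=\tau_g(\epsilon_n\omega\otimes u)+d_{g,n}\,\sigma_g(\omega\otimes u).
\]
Since $\pi_i$ vanishes on $\cR$, applying the maps (\ref{eq:answer}) to the components of $v$ and adding gives $B_{g,i}(\pi_i\sigma_g(\omega\otimes u))$. So the user knows $B_{g,i}\circ\pi_i\sigma_g$. It also knows $\pi_i$ on $Q_g$, and hence $\pi_i\sigma_g$. By (c), it recovers $\eta m$ coded blocks of $B_g$, and they determine $B_g$.

\textit{Security:} $X$ is uniform and independent of $(W,Y_1,\dots,Y_C)$.

\textit{Privacy:} Let $S\in\cS$. By (a) and (b), the restrictions of $\pi_1,\dots,\pi_m$ to $Q_S$ are a uniformly random ordering of a multiset determined by $\cR_S$. They are independent of $W$, and $Y_S$ is a fixed function of them and $W$. So the law of $(Y_S,W)$ depends only on $(\bd_g)_{g\subseteq S}$. The same holds for $(X,Z_S,W)$, because $X$ is uniform and independent of $(Y_S,W)$, and $Z_S=X_S+Y_S$.

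\textit{Cache Memory and Rate:} The size of the matrices of the $\pi_i$ does not depend on $p$. Therefore
\begin{equation}\label{eq:mem}
M=\frac{\dim A_c}{\eta\dim L}+O(1/p),\qquad R=CM.
\end{equation}

\begin{rem}
This scheme needs very large files. Using every member of $\Pi_{\bd}$ exactly once is what gives both zero decoding error and exact privacy.
\end{rem}

\section{MAIN RESULTS}
\begin{thm}\label{thm:weak}
On the combinatorial topology, $(M,R)=(K/C,K)$ is achievable with security and weak privacy. If $N\ge K$, then $M_{\rm w}(N)=K/C$. If $N>K$, every secure scheme with $M=K/C$ has $R\ge K$.
\end{thm}
\begin{IEEEproof}
Achievability was shown in Section~\ref{sec:weak}. Write $Z=Z_{[C]}$, and let the users request $K$ distinct files $W_I$. As in (\ref{eq:peel}),
\[
0\le H(Z\mid X,W_I)=H(Z\mid X)-KF\le(CM-K)F.
\]
This is the bound $M\ge K/C$ of \cite{ChR}. Now let $M=K/C$ and $N>K$. For each $n$, choose $I$ with $n\notin I$. By security,
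\[
I(Z;W_n\mid W_{-n})\le I(Z,X;W_n\mid W_{-n})=I(Z;W_n\mid X,W_{-n})\le H(Z\mid X,W_I)=0.
\]
The files are independent, so $I(Z;W)\le\sum_nI(Z;W_n\mid W_{-n})=0$. Hence $RF\ge H(W_I\mid Z)=KF$.
\end{IEEEproof}

\begin{thm}\label{thm:general}
For every topology $\cK\subseteq\Omega_r$, every coalition family $\cS$ and every $N\ge1$,
\begin{equation}\label{eq:upper}
M_{\cS}(N)\le\overline M(N):=\mu\left(1-\Big(1-\frac1{r\mu}\Big)^N\right).
\end{equation}
Moreover, $M_{\cS}(N)\to\mu$ as $N\to\infty$, and memory $\mu$ is achievable at rate $K$ for every $N$. On the combinatorial topology, for $r\le T<C$,
\begin{equation}\label{eq:limitT}
\lim_{N\to\infty}M_T(N)=\frac{\binom Cr-\binom Tr}{C-T}.
\end{equation}
\end{thm}
\begin{IEEEproof}
In (\ref{eq:mem}), let $p\to\infty$ and then $|\F|\to\infty$, so that $\eta\to1$. With (\ref{eq:dims}) this gives (\ref{eq:upper}). Proposition~\ref{prop:limit} then gives the limit, and the pair $(\mu,K)$ was obtained after Lemma~\ref{lem:hall}. On the combinatorial topology, $\nu(S)=\binom{|S|}r$ is a convex function of $|S|$. So the maximum in (\ref{eq:mu}) is attained at $|S|=T$ and $S'=[C]$.
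\end{IEEEproof}

\begin{rem}
For $r\ge2$, the limit (\ref{eq:limitT}) increases strictly from $(K-1)/(C-r)$ at $T=r$ to $\binom{C-1}{r-1}=rK/C$ at $T=C-1$. So for large libraries, the memory of the Shamir shares in \cite{ChR} is exactly what strong privacy needs when all caches but one may collude.
\end{rem}

For $r=2$, a topology is a graph whose vertices are the caches and whose edges are the users.

\begin{thm}\label{thm:cycle}
Let $r=2$, with no collusion. Suppose the graph $\cK$ contains a cycle of length $q\ge3$, and every set of $v\ge3$ vertices spans at most $1+\frac{q-1}{q-2}(v-2)$ edges. Then, for every $N\ge1$,
\[
M_{\cS}(N)=\frac{q-1}{q-2}\left(1-\Big(\frac q{2q-2}\Big)^N\right).
\]
This applies with $q=C$ to the cyclic network on $C\ge3$ caches. In particular, on the combinatorial topology with $C=3$ and $r=2$, the strong threshold is $2(1-(3/4)^N)$.
\end{thm}
\begin{IEEEproof}
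The hypotheses give $\mu=(q-1)/(q-2)$, so the upper bound is (\ref{eq:upper}).

We set up the converse for general $r$, since the Appendix uses it too. By strong privacy, $h_n(g)$ depends only on $\bd_g$. Write $h_n(g;i)$ for its value when $g$ requests $W_i$. For $1\le n\le N$, put
\[
f_n(g)=1+\min_{n\le i\le N}h_{n-1}(g;i).
\]
By (\ref{eq:peel}),
\begin{equation}\label{eq:f}
1\le f_n(g)\le h_n(g;n)\le rM.
\end{equation}
If a set $S$ lies in two different users, then $h_n(S)$ is a function of either user's demand alone. It therefore does not depend on $\bd$ at all. If this holds for every $(r-1)$-subset of $g$, then Han's inequality and (\ref{eq:f}) give
\begin{equation}\label{eq:han}
\sum_{c\in g}h_n(g\setminus\{c\})\ge(r-1)h_n(g;n)\ge(r-1)f_n(g).
\end{equation}

Now let $r=2$, and let $V$ be the vertex set of the cycle. Let $f_n$ be the average of $f_n(g)$ over its edges, and $\bar h_n$ the average of $h_n(\{c\})$ over $c\in V$. By (\ref{eq:han}), $2\bar h_n\ge f_n$.

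Fix $2\le n\le N$ and an edge $g^*$ of the cycle. Let $g^*$ request $W_{n-1}$. Let every other edge $g$ of the cycle request a file attaining the minimum in $f_n(g)$. These other edges form a path with interior $V\setminus g^*$. Submodularity along the path gives
\[
\sum_{g\ne g^*}\big(f_n(g)-1\big)-\sum_{c\in V\setminus g^*}h_{n-1}(\{c\})\ge h_{n-1}(V)\ge h_{n-1}(g^*;n-1)\ge f_{n-1}(g^*).
\]
Averaging over $g^*$, we get
\[
(q-1)(f_n-1)\ge(q-2)\bar h_{n-1}+f_{n-1}\ge\frac q2f_{n-1}.
\]
Since $f_1\ge1$, induction yields $2M\ge f_N\ge\sum_{n=0}^{N-1}\big(\frac q{2q-2}\big)^n$. This matches the upper bound.
\end{IEEEproof}

\begin{thm}\label{thm:gap}
Consider the combinatorial topology with $C>r\ge2$ and no collusion, so that $\mu=(K-1)/(C-r)$.
\begin{enumerate}
\item For every $N\ge K$, $M_r(N)>M_{\rm w}(N)=K/C$.
\item For every $N\ge1$,
\[
M_r(N)\ge\underline M(N):=\frac1C\sum_{n=0}^{N-1}\Big(\frac rC\Big)^{\lfloor n/(K-1)\rfloor}.
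\]
\item The ratio $\overline M(N)/\underline M(N)$ is at most $C/r$ for every $N$, and at most $3/2$ for $N\ge K-1$.
\end{enumerate}
\end{thm}
\textit{Proof:} See the Appendix.

\begin{exmp}
Take $C=5$ and $r=3$, so $K=10$. At rate $10$, the SP-LFR scheme of \cite{ChR} uses memory $6$. At the same rate, memory $2$ suffices for weak privacy, and $9/2$ suffices for strong privacy without collusion. The first value is optimal for $N\ge10$, and the second as $N\to\infty$. For $N=10$, we have $2<M_3(10)<2.42$.

For $C=r+1$, the weak threshold is $1$ for all $N\ge r+1$, while the strong threshold tends to $r$. So the ratio of the two thresholds can be arbitrarily large.
\end{exmp}

\section{CONCLUSION}
On the combinatorial topology with $C>r\ge2$ and $N\ge K$, weak privacy adds nothing to the memory needed for secure delivery, while strong privacy always adds something. We found the limit of the strong threshold for large libraries, for every topology with $r$ caches per user and every coalition family. Without collusion, we found its exact value for every $N$ on cycles and on the other graphs of Theorem~\ref{thm:cycle}. For combinatorial networks with $C\ge4$, we have only bounds for general finite $N$. We have also not determined the least rate or file size needed near the strong threshold.

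\appendix[Proof of Theorem \ref{thm:gap}]
Put $\ell=C-r$, $\rho=r/C$ and $\kappa=K-1-\ell$. Exactly $r\ell$ users differ from a given user in one cache. Hence $K-1\ge r\ell$ and $\kappa\ge1$.

Every $(r-1)$-set lies in $\ell+1\ge2$ users, so (\ref{eq:f}) and (\ref{eq:han}) apply. Let $f_n$ be the average of $f_n(g)$ over all users, and $\bar h_n$ the average of $h_n(S)$ over all $(r-1)$-sets. Then $1\le f_n\le rM$ and $\bar h_n\ge\frac{r-1}rf_n$.

Fix $2\le n\le N$ and an $(r-1)$-set $S$, and let $j=\min\{n-1,\kappa\}$. Let each user $g\supset S$ request a file attaining the minimum in $f_n(g)$. Among the $\kappa$ other users, let $j$ request $W_{n-j},\dots,W_{n-1}$. By submodularity and (\ref{eq:peel}), for every user $g'\supset S$,
\[
\sum_{g\supset S}\big(f_n(g)-1\big)-\ell\,h_{n-1}(S)\ge h_{n-1}([C])=j+h_{n-1-j}([C])\ge j+f_{n-j}(g')-1.
\]
The last step uses that the file requested by $g'$ has index at least $n-j$. Averaging over $S$ and $g'$ gives
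\[
(\ell+1)f_n\ge\ell+\ell\,\frac{r-1}rf_{n-1}+j+f_{n-j}.
\]
Define $f_n=n$ for $n\le0$. For $2\le n\le\kappa$, we have $j+f_{n-j}=n-1+f_1\ge\kappa+f_{n-\kappa}$. Therefore
\begin{equation}\label{eq:rec}
(\ell+1)f_n\ge\ell+\ell\,\frac{r-1}rf_{n-1}+\kappa+f_{n-\kappa},\qquad1\le n\le N,
\end{equation}
where the case $n=1$ is $f_1\ge1$.

\textit{Part 1).} Let $\hat f_n$ satisfy (\ref{eq:rec}) with equality, with $\hat f_n=n$ for $n\le0$. This sequence does not depend on the scheme, and $f_n\ge\hat f_n$ by induction. We show by induction that $\hat f_n>\rho n$ for $1\le n\le K$. Substitute
\[
\hat f_{n-1}\ge\rho(n-1),\qquad\kappa+\hat f_{n-\kappa}\ge\rho n+(1-\rho)\min\{n,\kappa\}
\]
into the recursion. This gives
\[
(\ell+1)(\hat f_n-\rho n)\ge\frac\ell C\big(\ell+1+\min\{n,\kappa\}-n\big).
\]
The right side is positive for $n<K$. For $n=K$ it is zero, but then the first substituted inequality is strict, and its coefficient is positive. Hence $M_r(N)\ge\hat f_K/r>K/C$ for $N\ge K$.

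\textit{Part 2).} Define $\varphi$ on the integers $n\ge-(K-1)$ by
\[
\varphi(0)=0,\qquad\varphi(n+1)-\varphi(n)=\rho^{1+\lfloor n/(K-1)\rfloor}.
\]
Then $\varphi(n)=n$ for $n\le0$, and $\varphi(n+K-1)=\rho(K-1+\varphi(n))$. Since $\ell+\kappa=K-1$, the right side of (\ref{eq:rec}) with $\varphi$ in place of $f$ equals
\begin{equation}\label{eq:sub}
\ell\,\frac{r-1}r\varphi(n-1)+\frac1\rho\varphi(n+\ell).
\end{equation}
The two coefficients add up to $\ell+1$. Let $\beta=\varphi(n)-\varphi(n-1)$. As $\ell\le K-1$, each of the next $\ell$ increments of $\varphi$ is at least $\rho\beta$. So (\ref{eq:sub}) is at least
\[
(\ell+1)\varphi(n)-\ell\,\frac{r-1}r\beta+\ell\beta\ge(\ell+1)\varphi(n).
\]
Induction now gives $rM\ge f_N\ge\varphi(N)=r\underline M(N)$.

\textit{Part 3).} Put $z=\ell/r$, $x=1-z/(K-1)$ and $y=x^{K-1}$. Then $\rho=1/(1+z)$, $y\le e^{-z}\le\rho$, and $\overline M(N)=\frac1r\sum_{n=0}^{N-1}x^n$. Compare the sums for $\overline M$ and $\underline M$ term by term. With $k=\lfloor n/(K-1)\rfloor$, the ratio of their $n$-th terms is
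\[
\frac{x^n}{\rho^{k+1}}\le\frac{y^k}{\rho^{k+1}}\le\frac1\rho=\frac Cr.
\]
This proves the first bound. For $k\ge1$, the ratio is also at most $y/\rho^2\le(1+z)^2e^{-z}\le4/e<3/2$.

It remains to compare the sums of the first $K-1$ terms, whose ratio is $(1-y)/(1-\rho)$. If $z\ge2$, this is at most $(1+z)/z\le3/2$. Suppose $z<2$. Since $z/(K-1)\le1/r^2\le1/4$, and $\ln(1-t)\ge-4t/3$ for $0\le t\le1/4$,
\[
y\ge e^{-4z/3}\ge\frac{2-z}{2(1+z)}.
\]
For the last inequality, the two sides agree at $z=0$, and the logarithm of the right side has derivative $-\frac1{2-z}-\frac1{1+z}\le-\frac43$. Thus $1-y\le\frac{3z}{2(1+z)}=\frac32(1-\rho)$, which completes the proof.

\end{document}
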